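# Sharp Worst-Case Rates for a General Extragradient Implicit Method in $L_p$ and a Logarithmic Barrier in $L_6$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X=L_p[0,1]$ and $1<q\le\min\{p,2\}$. Ceng and Yuan proved norm convergence, without a rate, of an extragradient implicit method for a constrained variational system with inverse-strongly accretive operators of order $q$. We find the exact order of its worst-case norm error for bounded data, standard step sizes and polynomially decaying viscosity weights. We assume that the operators are defined on $X$ and that one of them has oscillation bounded below on a fixed ball. An explicit number $\nu(p,q)$ decides the order: it is a negative power of $n$ if $\nu>0$, it is $(\log n)^{-1/(p-q)}$ if $\nu=0$, and it does not decay if $\nu<0$. In $L_6$ with $q=2$ the order is $(\log n)^{-1/4}$, and no deterministic method using $n$ operator evaluations does better. The upper bounds come from a sharp modulus of accretivity which these operators possess automatically when $\nu\ge0$.

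**Keywords:** variational systems; extragradient implicit method; inverse-strongly accretive operators; convergence rates; lower bounds.

## 1. Introduction

Let $X$ be a uniformly convex and $q$-uniformly smooth Banach space, and let $\Pi_C$ be a sunny nonexpansive retraction onto a closed convex set $C$. Given inverse-strongly accretive operators $A_1,A_2:C\to X$ of order $q$, consider the system

$$
\begin{cases}\langle \mu_1A_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \mu_2A_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}
$$

It goes back to Ceng, Wang and Yao [1]. Its solutions correspond to the fixed points $x^*$ of $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$, with $y^*=\Pi_C(I-\mu_2A_2)x^*$.

In 2012, López et al. [2] treated the inclusion $0\in(A+B)x$, with $A$ inverse-strongly accretive and $B$ $m$-accretive. They obtained weak convergence of a forward–backward method and norm convergence of an anchored version.

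In 2020, Ceng and Yuan [3] imposed this inclusion and a countable family of nonexpansive mappings $S_n$ as constraints on (1). With a contraction $f$, the $W$-mappings $W_n$ of the family, and $V_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)G$, their method is

$$
\begin{cases}y_n=\beta_nx_n+\gamma_nW_n\big(t_nx_n+(1-t_n)V_ny_n\big)+\alpha_nf(x_n),\\ x_{n+1}=\delta_nx_n+(1-\delta_n)W_ny_n.\end{cases}\tag{2}
$$

They proved norm convergence to a point of $\Omega=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0$, and gave $L_p$ as their example of an admissible space.

We ask how far this theorem can be made quantitative in $L_p$. In an infinite-dimensional Hilbert space there is no uniform rate in norm. Rates are usually derived from an additional hypothesis, such as a modulus of accretivity; see Kohlenbach and Powell [4]. We show that in some $L_p$ spaces a modulus is already forced by the hypotheses of [3], and we compute it. Put

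$$
M_p=\max_{t\ge0}\frac{|t^{p-1}-t|}{1+t^p},\qquad \nu=\frac{(p-q)M_p^2-(q-1)}{q(p-1)}.\tag{3}
$$

For $q=2$, the sign of $\nu$ is that of $p-6$. Take $C=L_p[0,1]$, bounded data, one operator with oscillation bounded below, and $\alpha_n\asymp n^{-a}$. Under the parameter conditions of Theorem 2, the worst-case error of (2) then has exact order

$$
\varepsilon_n=\begin{cases}n^{-\nu\min\{1,\,a/(1+\nu)\}},&\nu>0,\\ (\log n)^{-1/(p-q)},&\nu=0,\\ 1,&\nu<0.\end{cases}\tag{4}
$$

For $\nu>0$, the condition $\sum\alpha_n=\infty$ of [3], which means $a\le1$, therefore makes the method strictly slower in the worst case. For $\nu\le0$, no deterministic method based on operator evaluations improves the order (4).

The closest earlier result known to us is Kovalev's theorem [5] that nonconstant $\delta$-monotone mappings of a Hilbert space of dimension at least two are quasisymmetric, hence injective. Formally this is the case $p=2$, $q=1$. A different rigidity property, concerning locally compact accretive mappings, is studied in [6]. The constant $M_p$ comes from work on the numerical index of $L_p$ [7]. Our symmetrization uses the $\ell_p$ analogue of the embezzling vectors of van Dam and Hayden [8]. Theorem 3 uses the resisting-oracle technique of Nemirovski and Yudin [9].

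## 2. Preliminaries

All spaces are real, $1<p<\infty$ and $1<q\le\min\{p,2\}$. For numbers and functions write $j(x)=|x|^{p-1}\operatorname{sgn}x$. The duality mapping of order $q$ on $L_p(\mu)$, or on a closed subspace, is $J_q(x)=\|x\|^{q-p}j(x)$. The letters $c$ and $L$ denote small and large positive constants, which may change from line to line.

An operator $A$ is $\alpha$-inverse-strongly accretive of order $q$ if $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$. Multiplication by $\alpha^{1/(q-1)}$ reduces this to

$$
\langle Ax-Ay,j(x-y)\rangle\ge\|x-y\|^{p-q}\|Ax-Ay\|^q.\tag{5}
$$

We then call $A$ *normalized*. In (2), normalization only rescales $B$ and the step sizes. Normalized operators are nonexpansive, and those on a given domain form a convex set. Put

$$
\operatorname{osc}_RA=\sup\{\|Ax-Ay\|:x,y\in C,\ \|x\|,\|y\|\le R\}.
$$

Our upper bounds hold on convex sets $C\subset L_p(\mu)$ with the following property.

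**(H)** There are unit vectors $v_n$ such that $C+tv_n\subset C$ for all $t\ge0$, and $\|v_n-v_n'\|\to0$ for some disjointly supported sequence $\{v_n'\}$.

Examples are $L_p[0,1]$, $\ell_p$, and the obstacle sets $\{x:x\ge\varphi\}$ in these spaces.

We write $k=(p-q)/(q-1)$ and, for $p\ne2$, $K=M_p^{-2}$. Thus

$$
q(k+1)=k+p,\qquad \nu=\frac{kM_p^2-1}{k+p}.
$$

The substitution $t=e^{2u/p}$ gives $M_p=\max_u|\sinh((1-2/p)u)|/\cosh u$. Hence $M_p<1$, and $M_p$ increases on $[2,\infty)$. With $u=|t-1/t|$ we get $M_6=\max_u u/(1+u^2)=1/2$. This proves the assertion about the sign of $\nu$ for $q=2$.

**Proposition 1.** [10] *Let $P=\max\{p,2\}$. There are $\kappa_q,c>0$ such that, for $x,y\in L_p(\mu)$,*

$$
\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q,\qquad \|x+y\|^P\ge\|x\|^P+P\langle y,J_Px\rangle+c\|y\|^P.
$$

**Lemma 1.** [11] *An ultrapower of $L_p(\mu)$ is isometric, as a Banach lattice, to an $L_p$ space.*

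By smoothness, its duality mapping satisfies $\langle(w_n),j((u_n))\rangle=\lim\langle w_n,j(u_n)\rangle$ along the ultrafilter.

**Lemma 2.** [12] *Given finitely many integrable functions on an interval, there is a measurable function with values $\pm1$ orthogonal to all of them.*

The next lemma is an elementary numerical range estimate for a rank-one operator, in the spirit of [7].

**Lemma 3.** *If $\|e\|=1$ and $h$ vanishes outside the support of $e$, then*

$$
\langle h,j(e)\rangle\langle e,j(h)\rangle\ge-M_p^2\|h\|^p.
$$

*If $p\ne2$, equality holds for some unit vectors $e,h\in\ell_p^2$, where both coordinates of $e$ are positive.*

**Proof.** Use the probability measure $|e|^pd\mu$ and put $H=h/e$. The claim is $-\mathbb EH\,\mathbb Ej(H)\le M_p^2\mathbb E|H|^p$. It is clear if $p=2$ or $H$ has one sign.

Otherwise choose $a,t>0$ with $ta=\mathbb EH_+$ and $ta^{p-1}=\mathbb EH_+^{p-1}$. Choose $b,u>0$ in the same way for $H_-$. The exponents $0$ and $p$ lie outside the interval between $1$ and $p-1$. Log-convexity of moments therefore gives $t+u\le1$ and $ta^p+ub^p\le\mathbb E|H|^p$. Since $t^2a^p+u^2b^p\ge2tu(ab)^{p/2}$,

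$$
\begin{aligned}-\mathbb EH\,\mathbb Ej(H)&=(ub-ta)(ta^{p-1}-ub^{p-1})\le tu\,ab\,(a^{p/2-1}-b^{p/2-1})^2,\\ \mathbb E|H|^p&\ge(t+u)(ta^p+ub^p)\ge tu\,(a^{p/2}+b^{p/2})^2.\end{aligned}
$$

The quotient of the right sides is the square of the function in (3) at $\sqrt{a/b}$. For equality, let $\sqrt{a/b}$ be a maximizer. Let $H$ take the values $a,-b$ with probabilities $t,u$, where $t+u=1$ and $ta^{p/2}=ub^{p/2}$. □

## 3. Convergence Results

**Theorem 1.** *Suppose that $\nu\ge0$, that $C\subset L_p(\mu)$ is convex and satisfies (H), and that $A:C\to L_p(\mu)$ is normalized with $\operatorname{osc}_RA\ge b>0$. Then all distinct $x,y\in C$ of norm at most $R$ satisfy*

$$
\langle Ax-Ay,j(x-y)\rangle\ge\|x-y\|^p\,\omega(\|x-y\|),\qquad \omega(t)=\begin{cases}c\,t^{1/\nu},&\nu>0,\\ \exp(-Lt^{-(p-q)}),&\nu=0,\end{cases}\tag{6}
$$

*where $c$ and $L$ depend only on $p,q,R,b$.*

**Proof.** The assumption gives $p\ne2$, $q<p$ and $K\le k$, with $K=k$ exactly when $\nu=0$. Put

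$$
d=\tfrac12\|x-y\|,\quad e_0=\frac{x-y}{2d},\quad x_s=\frac{x+y}2+se_0,\quad \eta=\frac{\langle Ax-Ay,j(e_0)\rangle}{d}.
$$

The left side of (6) equals $\eta\|x-y\|^p/2$, so we must bound $\eta$ from below.

**Step 1.** We add disjoint directions in which $A$ cannot be small.

Take an ultrapower of $L_p(\mu)$ along a free ultrafilter on $\mathbb N$, and put $e_i=(v_{n+i})_n$ for $i\ge1$. By (H), these unit vectors are disjoint from each other and from every element of the original space. Identify their closed span with $\ell_p$, and let $Z$ be its cone of nonnegative, finitely supported vectors. For $x'\in C$ and $z\in Z$ define

$$
\hat A(x'+z)=\Big(A\big(x'+\textstyle\sum_iz_iv_{n+i}\big)\Big)_n.
$$

This extension satisfies (5).

Fix $R_0\ge R$ with $R_0^{p-q}(b/3)^{q-1}\ge1+(2R)^{p-1}$. Let $|s|\le d$, $\|z\|=R_0$ and $w=\hat A(x_s+z)$. Some $y'\in C$ of norm at most $R$ has $t:=\|w-Ay'\|\ge b/3$. By disjointness, $j(x_s-y'+z)=j(x_s-y')+j(z)$ and $\langle Ay',j(z)\rangle=0$. Thus (5) gives

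$$
\langle w,j(z)\rangle\ge R_0^{p-q}t^q-(2R)^{p-1}t\ge b/3.
$$

Let $\mathcal K$ be the set of mappings $\Phi=(\Phi_0,\Phi_1):[-d,d]\times Z\to\mathbb R\oplus_p\ell_p$ that satisfy (5) and

$$
\Phi(s,0)=(\langle Ax_s,j(e_0)\rangle,0),\qquad \langle\Phi_1(s,z),j(z)\rangle\ge b/3\quad\text{when }\|z\|=R_0.
$$

The linear mapping $w\mapsto(\langle w,j(e_i)\rangle)_{i\ge0}$ has norm one. Its composition with $\hat A(x_s+z)$ belongs to $\mathcal K$. The set $\mathcal K$ is convex. It is pointwise bounded and closed under pointwise weak limits, so it is compact in that topology.

**Step 2.** We extract a radial mapping in three dimensions.

Let $T$ be a linear mapping from $\ell_p^m$ or $\ell_p$ into $\ell_p$ that sends the basis vectors to disjoint unit vectors in $Z$. Put

$$
T^\dagger w=(\langle w,j(Te_i)\rangle)_i,\qquad \Phi^T(s,z)=\big(\Phi_0(s,Tz),T^\dagger\Phi_1(s,Tz)\big).
$$

We have $\|T^\dagger\|\le1$ and $\langle T^\dagger w,j(z)\rangle=\langle w,j(Tz)\rangle$. Hence this operation preserves the conditions defining $\mathcal K$, and $(\Phi^T)^S=\Phi^{TS}$.

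Average an element of $\mathcal K$ over the permutations of the first $n$ coordinates, and take a cluster point as $n\to\infty$. We obtain $\Phi\in\mathcal K$ with $\Phi^\pi=\Phi$ for every finitely supported permutation $\pi$.

Let $H_N=\sum_{i\le N}1/i$ and $\xi_N=H_N^{-1/p}(i^{-1/p})_{i\le N}$. Let $T_N$ send $e_i$ to a copy of $\xi_N$ on the $i$th block of $N$ coordinates. Let $\Psi\in\mathcal K$ be the limit of $\Phi^{T_N}$ along a free ultrafilter. It is also invariant under finitely supported permutations.

Write $\mathbf u_n=n^{-1/p}(e_1+\dots+e_n)$. The decreasing rearrangement of $T_N\mathbf u_n$ is $H_N^{-1/p}((n\lceil i/n\rceil)^{-1/p})_{i\le nN}$. The $p$th power of its distance from $\xi_N$ is at most

$$
\frac1{H_N}\Big[\sum_{i\le N}\Big(\frac1i-\frac1{i+n}\Big)+\sum_{N<i\le nN}\frac1i\Big]\le\frac{H_n+\log n}{H_N}\longrightarrow0\quad(N\to\infty).
$$

Let $m\in\{1,2\}$, and let $\iota_m:\ell_p^m\to\ell_p$ be the inclusion. Let $S:\ell_p^m\to\ell_p$ send the $e_i$ to copies of $\mathbf u_{n_i}$ on consecutive blocks. The estimate supplies finitely supported permutations $\pi_N$ with $\|T_NS-\pi_NT_N\iota_m\|\to0$. Now $\Phi$ is nonexpansive and permutation invariant, and $j$ is uniformly continuous on bounded sets. Therefore

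$$
\Psi^S=\Psi^{\iota_m}.\tag{7}
$$

Define $g$ and $\psi$ by $\Psi^{\iota_1}(s,r)=(g(s,r),r\psi(s,r))$. By permutation invariance and (7) with $m=1$, we have $\Psi_0(s,r\mathbf u_n)=g(s,r)$, and the first $n$ coordinates of $\Psi_1(s,r\mathbf u_n)$ form the vector $\psi(s,r)\,r\mathbf u_n$.

If $n=n_1+n_2$ and $z=r((n_1/n)^{1/p},(n_2/n)^{1/p})$, then $Sz=r\mathbf u_n$. Hence (7) with $m=2$ gives

$$
\Psi^{\iota_2}(s,z)=\big(g(s,\|z\|),\ \psi(s,\|z\|)\,z\big).\tag{8}
$$

By continuity, (8) holds for every nonzero $z\ge0$ in $\ell_p^2$.

Replace $g(s,r)$ by $g(ds,dr)/d$ and $\psi(s,r)$ by $\psi(ds,dr)$. The mapping (8) still satisfies (5), now for $|s|\le1$, and

$$
g(1,0)-g(-1,0)=\eta,\qquad \psi(s,R_0/d)\ge b/(3R_0^p).
$$

By (5), $g$ and $r\psi$ are Lipschitz, $0\le\psi\le1$, and $g$ is nondecreasing in $s$.

**Step 3.** We differentiate (5).

Take the extremal vectors $e,h$ of Lemma 3. Put $m_1=\langle h,j(e)\rangle$ and $m_2=\langle e,j(h)\rangle$, so that $m_1m_2=-1/K$. For almost every $(s,r)$, the derivative of (8) at $(s,re)$ in the direction $(t,h)$ is

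$$
\big(tg_s+m_1g_r,\ \psi h+(t\psi_s+m_1\psi_r)re\big).
$$

Its norm is at least $\psi\operatorname{dist}(h,\mathbb Re)$, and this distance is positive because $m_1m_2<0$. With $D=\psi-r\psi_r/K$, inequality (5) yields

$$
|t|^pg_s+m_1j(t)g_r+m_2tr\psi_s+D\ge c|t|^{p-q}\psi^q\qquad\forall t\in\mathbb R.\tag{9}
$$

Taking $t=0$ shows that $u=\psi r^{-K}$ is nonincreasing in $r$. Since $R_0/d\ge1$, there is $c_0=c_0(p,q,R,b)>0$ with

$$
u(s,r)\ge c_0d^K\qquad(|s|\le1,\ 0<r\le1).\tag{10}
$$

In particular, $c_0d^K\le1$.

**Step 4.** We settle the case $\nu>0$.

Apply (5) to the point $(0,re)$ and each of the points $(\pm1,0)$, and add. With $\psi=\psi(0,r)$, this gives

$$
\eta+2r^p\psi\ge2(r\psi)^q.
$$

Choose $r\in(0,1]$ by $2^{1/(q-1)}r^{k-K}=c_0d^K$. Then (10) gives $\psi\ge2^{1/(q-1)}r^k$, so $(r\psi)^q\ge2r^p\psi$. Consequently

$$
\eta\ge2r^p\psi\ge r^{k+p}=c\,d^{K(k+p)/(k-K)}=c\,d^{1/\nu}.
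$$

**Step 5.** We settle the case $\nu=0$ by a monotonicity formula.

Average (9) at the parameters $2t$ and $-t$, with weights $1/3$ and $2/3$. The term containing $\psi_s$ cancels. The term containing $g_r$ acquires the factor $(2^{p-1}-2)/3\ne0$. Using both signs of $t$, we find constants $c_1,c_2,c_3>0$, depending only on $p,q$, such that

$$
D+c_2t^pg_s\ge c_1t^{p-1}|g_r|+c_3t^{p-q}\psi^q\qquad\forall t\ge0.\tag{11}
$$

Put $\Lambda=K+p$, $\zeta(s)=1-|s|$, and

$$
E(r)=\int_{-1}^1\zeta^Ku\,ds,\qquad Q(r)=\int_{-1}^1\operatorname{sgn}(s)\,\zeta^{\Lambda-1}g\,ds=\frac1\Lambda\int_{-1}^1\zeta^\Lambda g_s\,ds\ge0.
$$

These functions are locally Lipschitz for $r>0$. In (11) take $t=c_1\zeta/(c_2r)$, multiply by $\zeta^Kr^{-K}$, and integrate in $s$. Since $p-q=K(q-1)$, we obtain, with $c_4=c_1^p/c_2^{p-1}$ and for almost every $r$,

$$
-\frac{rE'}K+c_4\Lambda r^{-\Lambda}Q\ge c_4r^{1-\Lambda}Q'+c\int_{-1}^1(\zeta^Ku)^q\,ds.
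$$

By Jensen's inequality, the function $Y=E/K+c_4r^{-\Lambda}Q$ therefore satisfies

$$
-rY'\ge cE^q.\tag{12}
$$

We next compare $Y$ with $E$. For $0<s<1$, apply (5) to the pair $(s,re),(1,0)$ and to the pair $(-s,re),(-1,0)$. Adding gives

$$
\zeta^{p-1}\big(g(s,r)-g(-s,r)\big)\le\eta+r^\Lambda\big(u(s,r)+u(-s,r)\big).
$$

Multiplying by $\zeta^K$ and integrating over $(0,1)$, we get $Q\le\eta+r^\Lambda E$. By (10), $E\ge E_0:=2c_0d^K/(K+1)$ on $(0,1]$.

Suppose that $\eta<E_0$, and take any $r_1\in(0,1)$ with $r_1^\Lambda E_0\ge\eta$. On $[r_1,1]$ we have $E/K\le Y\le(1/K+2c_4)E$. Thus (12) gives $r(Y^{1-q})'\ge c$, and hence

$$
c\log(1/r_1)\le Y(1)^{1-q}\le Ld^{-K(q-1)}=Ld^{-(p-q)}.
$$

This excludes $\eta=0$. Taking $r_1=(\eta/E_0)^{1/\Lambda}$ gives $\eta\ge E_0\exp(-Ld^{-(p-q)})$, which also holds when $\eta\ge E_0$. Since $d\le R$, the factor $E_0$ can be absorbed by increasing $L$. □

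The following examples show that both moduli in (6) are sharp, up to the values of $c$ and $L$. They also show that no modulus exists when $\nu<0$.

**Proposition 2.** *There is $b_0=b_0(p,q)>0$ with the following property. For each $d\in(0,1]$ there is a normalized operator $F$ on $L_p[0,1]$ that maps constants to constants and satisfies*

$$
F(2)\ge b_0,\qquad Fx=m_dx\quad\text{whenever }|x|\le d\text{ a.e.}
$$

*Here $0<m_d\le Ld^{1/\nu}$ if $\nu>0$, and $0<m_d\le\exp(-d^{-(p-q)})$ if $\nu=0$. If $\nu<0$, then $m_d$ can be any prescribed number in $[0,1/2]$. The operator is injective whenever $m_d>0$.*

**Proof.** Put $\chi(r)=\min\{1,r/d\}$.

**Step 1.** We construct a nondecreasing $C^1$ function $\psi:[r_*,1]\to[0,1]$ such that, for $r>0$,

$$
\psi(1)\ge c_*,\qquad r\psi'\le(k+1)\psi,\qquad \psi-M_p^2r\psi'\ge c_*\psi^q\chi^{q-p},\tag{13}
$$

where $c_*>0$ depends only on $p,q$. We write $m=(\psi\chi)^q$.

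If $\nu<0$, it suffices to treat $d=1$. Take $r_*=0$ and $\psi(r)=r^{\max\{1,k\}}$. Then (13) holds because $\max\{1,k\}M_p^2<1$, and $m(r_*)=0$.

If $\nu\ge0$, put $U(r)=1+r^{-K(q-1)}$ on $[d,1]$. Continue $U$ to the left by

$$
rU'=(q-1)\big((k-K)U+K\big)
$$

until it reaches the value $1$, at a point $r_*\in(0,d)$. Put $\psi=(\chi^{p-q}/U)^{1/(q-1)}$. On both intervals, $r\psi'=K\psi(1-1/U)$. Hence $\psi-M_p^2r\psi'=\psi/U=\psi^q\chi^{q-p}$, and (13) follows. Moreover,

$$
m(r_*)=(r_*/d)^{k+p},\qquad \log\frac d{r_*}=\frac1{q-1}\int_1^{1+d^{-K(q-1)}}\frac{dU}{(k-K)U+K}.
$$

For $k>K$ this gives $m(r_*)\le Ld^{1/\nu}$. For $k=K$ it gives $m(r_*)\le\exp(-d^{-(p-q)})$.

**Step 2.** We construct the operator. Let $\tau x$ be the pointwise truncation of $x$ to $[-d,d]$. Put

$$
\varrho(x)=\min\{1,\max\{r_*,\|x-\tau x\|\}\},\qquad F_0x=\psi(\varrho)(x-\tau x)+\epsilon\,m(\varrho)\,\tau x,
$$

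where $\epsilon\in(0,1]$ will depend only on $p,q$.

Along a line $x=x^0+th$ with $\|h\|=1$, these expressions are locally Lipschitz in $t$. Except for countably many $t$, the set $\{|x|=d,\ h\ne0\}$ is null. The derivatives of $x-\tau x$ and $\tau x$ are then $h_1=h\mathbf 1_{\{|x|>d\}}$ and $h_2=h-h_1$. Put $s=\|h_1\|$.

For almost every $t$, either $\dot\varrho=0$, or $\varrho\in(r_*,1)\setminus\{d\}$ and $\dot\varrho=\langle h_1,j(e)\rangle$ with $e=(x-\tau x)/\varrho$. The derivative of $F_0x$ is

$$
v=\psi h_1+\varrho\psi'\dot\varrho\,e+\epsilon mh_2+\epsilon m'\dot\varrho\,\tau x,
$$

where the terms containing $\dot\varrho$ are omitted in the first case. Almost everywhere on $\{\varrho=0\}$ we have $v=0$, so assume $\varrho>0$.

From (13) and $d\chi\le\varrho$ we get $0\le dm'\le L_1m/\chi$, with $L_1=q(k+2)$. Also $|\dot\varrho|\le s$ and $\|\tau x\|\le d$. Lemma 3 and (13) now give

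$$
\langle v,j(h)\rangle\ge\psi^q\chi^{q-p}\big[c_*s^p+\epsilon\chi^p(1-s^p)-\epsilon L_1\chi^{p-1}s\big].
$$

We have $L_1\chi^{p-1}s\le\chi^p/2+(2L_1)^ps^p$. For sufficiently small $\epsilon$, the bracket is therefore at least $(\epsilon/2)\max\{s,\chi\}^p$. On the other hand, $m\le\psi\chi$ gives $\|v\|\le L\psi\max\{s,\chi\}$. Hence

$$
\langle v,j(h)\rangle\ge\tfrac\epsilon2\big(\psi\max\{s,\chi\}\big)^q\ge c\|v\|^q.
$$

Integration along segments and Jensen's inequality show that $F_0$ is $c$-inverse-strongly accretive of order $q$, with $c$ independent of $d$.

Let $F$ be a fixed small multiple of $F_0$ that is normalized. We have $F_0(2)\ge\psi(1)$, and $F_0x=\epsilon m(r_*)x$ for $|x|\le d$. For $\nu\ge0$, injectivity follows from Theorem 1. For $\nu<0$, replace $F$ by $F/2+m_dI$, the average of two normalized operators. It is strongly accretive when $m_d>0$. □

We return to method (2). Let $X$ be a closed subspace of $L_p(\mu)$, and let $C$ be a sunny nonexpansive retract of $X$ satisfying (H). Fix $R,b>0$ and $\rho\in[0,1)$. Call a problem *admissible* if:

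- $A,A_1,A_2:C\to X$ are normalized, and at least one of them has $\operatorname{osc}_R\ge b$;
- $B$ is $m$-accretive with domain in $C$, the $S_n:C\to C$ are nonexpansive, and $f:C\to C$ is a $\rho$-contraction;
- $x_0\in C$, and there is $x^*\in\Omega$ such that $x^*$, $y^*$, $f(x^*)$ and $x_0$ have norm at most $R$.

Of the mappings $W_n$ we use only that they are nonexpansive, fix $x^*$, and equal $I$ when all $S_n=I$.

**Theorem 2.** *Suppose that $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in[0,1]$, that $\alpha_n+\beta_n+\gamma_n=1$, and that:*

*(i) $\sigma_n:=\gamma_n(1-t_n)$ stays in a compact subset of $(0,1)$, and $\sup\delta_n<1$;*

*(ii) $\mu_1,\mu_2$ and all $\lambda_n$ lie in a compact subset of $(0,(q/\kappa_q)^{1/(q-1)})$;*

*(iii) $\alpha_n\asymp(n+1)^{-a}$ for some $a>0$, or $\alpha_n\equiv0$, in which case $a=\infty$.*

*Let $\varepsilon_n$ be given by (4). The following statements hold for $n\ge2$, with constants depending only on $p,q,R,b,\rho$ and the control parameters.*

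*(a) If $\nu\ge0$, every admissible problem has $\Omega=\{x^*\}$, and $\|x_n-x^*\|\le L\varepsilon_n$.*

*(b) Let $C=X=L_p[0,1]$, $R\ge2$ and $b\le b_0$, with $\nu$ of any sign. For each $n$, some admissible problem has $\Omega=\{x^*\}$ and $\|x_n-x^*\|\ge c\varepsilon_n$.*

Conditions (i) and (ii) follow from the hypotheses of [3, Theorem 1].

**Proof.**

**Step 1.** We derive a recursion for $\nu\ge0$. Put $R'=2R/(1-\rho)$. The set of points of $C$ within distance $R'$ of $x^*$ is invariant under $f$, $W_n$ and $V_n$. Since $y_n$ is the fixed point of a $\sigma_n$-contraction, this set contains all $x_n$ and $y_n$.

Apply Theorem 1, with radius $R+R'$, to the operator $\tilde A\in\{A,A_1,A_2\}$ whose oscillation is at least $b$. Proposition 1 and (5) give

$$
\|(I-\lambda\tilde A)u-(I-\lambda\tilde A)u'\|^q\le\|u-u'\|^q-\lambda(q-\kappa_q\lambda^{q-1})\langle\tilde Au-\tilde Au',J_q(u-u')\rangle.
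$$

By (ii) and (6), this forward step reduces a distance $t$ to at most $t-ct\omega(t)$. All other factors of $V_n$ are nonexpansive, and $t\omega(t)$ is increasing. Hence $z_n=\|V_ny_n-x^*\|$ satisfies

$$
z_n+cz_n\omega(z_n)\le\|y_n-x^*\|,\tag{14}
$$

where $\omega(0)=0$. The same argument with a larger radius shows that $V_n$ has no fixed point other than $x^*$. Thus $\Omega=\{x^*\}$.

Put $d_n=\|x_n-x^*\|$. From (2),

$$
\|y_n-x^*\|\le(1-\sigma_n)d_n+\sigma_nz_n+\alpha_nR',\qquad d_{n+1}\le d_n-(1-\delta_n)\sigma_n(d_n-z_n)+\alpha_nR'.
$$

The first inequality and (14) give $d_n-z_n\ge cz_n\omega(z_n)-L\alpha_n$. We use this when $z_n\ge d_n/2$, and use $d_n-z_n\ge d_n/2$ otherwise. After adjusting the constants in $\omega$, we obtain

$$
d_{n+1}\le d_n-cd_n\omega(d_n)+L\alpha_n,\qquad c\omega\le1\text{ on }[0,R'].\tag{15}
$$

**Step 2.** We solve the recursion. Let $0<t\le R'$ satisfy $L\alpha_l\le ct\omega(t)/2$ for all $l\ge n/2$. For these $l$, if $d_l\ge t$ then $d_{l+1}\le d_l-cd_l\omega(d_l)/2$. If $d_l<t$ then $d_{l+1}<2t$. So the sequence stays below $2t$ once it gets there.

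Before that, it spends at most $L/\omega(2^it)$ steps in each interval $[2^it,2^{i+1}t)$. On $(0,R']$, the ratio $\omega(2t)/\omega(t)$ is bounded below by a constant greater than one. The total number of these steps is therefore at most $L/\omega(t)$.

It follows that $d_n\le2t$ provided $n\omega(t)\ge L$ and $t\omega(t)\ge Ln^{-a}$. The second condition is void if $a=\infty$. For large $n$, both hold when $t$ is a sufficiently large fixed multiple of $\varepsilon_n$. This proves (a).

**Step 3.** We prove (b). Let $d\le1/2$, and take $F$ from Proposition 2 with $m_d>0$. Set

$$
A=F,\qquad A_1=A_2=B=0,\qquad S_l=I,\qquad f\equiv1,\qquad x_0=d.
$$

This problem is admissible and $\Omega=\{0\}$. All iterates are constant functions, and

$$
y_l-\sigma_lV_ly_l=(1-\sigma_l-\alpha_l)x_l+\alpha_l.
$$

The left side is a strictly increasing function of $y_l\in\mathbb R$. At a point $t\in[0,d]$ it is at most $(1-\sigma_l)t+\lambda_lm_dd$. Suppose that $0\le t\le t'\le d$, $x_l\ge t'$, and

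$$
(1-\sigma_l)(t'-t)+\alpha_l/2\ge\lambda_lm_dd.
$$

Then $y_l\ge t$, and so $x_{l+1}\ge t$. By induction, $x_n\ge d/2$ if either $nm_d\le c$ or $dm_d\le cn^{-a}$.

For $\nu\ge0$, one of these conditions holds when $d$ is a sufficiently small fixed multiple of $\varepsilon_n$. For $\nu<0$, take $d=1/2$ and $m_d=c/n$. □

We now allow any *deterministic method* that evaluates $A$ at $n$ adaptively chosen points and then outputs a point. No continuity or linear-span restriction is imposed. Let $q'$ and $P'$ be the exponents conjugate to $q$ and $P=\max\{p,2\}$.

**Theorem 3.** *There are $b_1,c>0$, depending only on $p,q$, with the following property. For every $n\ge2$ and every deterministic method using $n$ evaluations, there is a normalized operator $A$ on $L_p[0,1]$ with $\operatorname{osc}_2A\ge b_1$ and a unique zero $x^*$, $\|x^*\|\le1$, such that the output $\bar x$ satisfies*

$$
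\|\bar x-x^*\|\ge c\begin{cases}n^{-\nu q'/P'},&\nu>0,\\ (\log n)^{-1/(p-q)},&\nu=0,\\ 1,&\nu<0.\end{cases}
$$

**Proof.** Put $N=2n+2$ and $m=(2N)^{-q'/P'}$. By Proposition 2, we can choose $F$ with $m_d\le m$ and with $d$ of the order claimed.

**Step 1.** We define a family of operators. Divide $[0,1]$ into $N$ equal intervals $I_i$. Let $w_i$ take the values $\pm1$ on $I_i$ and vanish elsewhere. Put

$$
Sx=dw_1+\sum_{i=1}^{N-1}N\langle x,w_i\rangle w_{i+1},\qquad H=(2m-m_d)I+2Nm(I-S).
$$

By Jensen's inequality, $S$ is nonexpansive. For $x\ne y$, let $t=\|(I-S)x-(I-S)y\|/\|x-y\|$. The second inequality of Proposition 1 and the triangle inequality give

$$
\frac{\langle Hx-Hy,j(x-y)\rangle}{\|x-y\|^p}\ge c(m+2Nmt^P),\qquad \frac{\|Hx-Hy\|}{\|x-y\|}\le2m+2Nmt.
$$

At $t=(2N)^{-1/P}$, the numbers $(2Nmt)^q$, $m$ and $2Nmt^P$ coincide. Since $q\le P$, it follows that $(2Nmt)^q\le m+2Nmt^P$ for all $t\ge0$. Thus $H$ is inverse-strongly accretive of order $q$, with a constant depending only on $p,q$.

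Let $A$ be a fixed small multiple of $F+H$ that is normalized. It is strongly accretive. Testing $A(2)-A(0)$ against the constant function $1$ gives $\operatorname{osc}_2A\ge b_1$. For $|x|\le d$, the equation $Ax=0$ reads $x=\frac N{N+1}Sx$. Hence the unique zero is

$$
x^*=d\sum_{i=1}^N\Big(\frac N{N+1}\Big)^iw_i.
$$

**Step 2.** We choose the signs against the method. Fix $w_1$. When the $l$th query $z_l$ is made, use Lemma 2 to choose $w_{l+1}$ orthogonal to $z_1,\dots,z_l$. Answer as if $\langle z_l,w_i\rangle=0$ for all $i\ge l+1$. This answer involves only $w_1,\dots,w_{l+1}$.

After the output, choose $w_{n+2},\dots,w_N$ orthogonal to all queries and to $\bar x$. All answers are then correct for the resulting operator, and

$$
\|\bar x-x^*\|\ge\sum_{i=n+2}^N\langle x^*-\bar x,w_i\rangle\ge\frac d2\Big(\frac N{N+1}\Big)^N\ge\frac d6.\qquad\square
$$

## 4. Subresults

### 4.1. Variational Inclusion Problem

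**Corollary 1.** *Let $\nu\ge0$. Let $A$ be normalized on $L_p[0,1]$ with $\operatorname{osc}_RA\ge b>0$, let $B$ be $m$-accretive, and let $0\in(A+B)x^*$. Suppose that $\|x^*\|,\|x_0\|\le R$ and $0<\lambda^{q-1}<q/\kappa_q$. Then, for $n\ge2$, the iteration $x_{n+1}=(I+\lambda B)^{-1}(x_n-\lambda Ax_n)$ satisfies*

$$
\|x_n-x^*\|\le Ln^{-\nu}\quad(\nu>0),\qquad \|x_n-x^*\|\le L(\log n)^{-1/(p-q)}\quad(\nu=0).
$$

*For $p=6$, $q=2$, $B=0$, $R\ge2$ and $b\le b_1$, the least number of evaluations with which a deterministic method guarantees error at most $\varepsilon$ on this class is $\exp(\Theta(\varepsilon^{-4}))$ as $\varepsilon\to0$.*

**Proof.** The forward-step estimate in the proof of Theorem 2 gives (15) with $\alpha_n=0$, so Step 2 of that proof applies. Each iteration uses one evaluation. The matching lower bound in $L_6$ is Theorem 3. □

### 4.2. Uniqueness in Subspaces of $L_p$

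We use the theorem of Kadec and Pełczyński [13]. For $p>2$, a closed subspace $X\subset L_p[0,1]$ is isomorphic to a Hilbert space if and only if there is $\epsilon>0$ such that $\{|h|\ge\epsilon\|h\|\}$ has measure at least $\epsilon$ for every $h\in X$. Otherwise $X$ contains unit vectors whose distances from a disjointly supported sequence tend to zero.

**Corollary 2.** *Let $p\ge6$ and $q=2$, and let $X$ be a closed subspace of $L_p[0,1]$ with $\dim X\ge2$. Every nonconstant inverse-strongly accretive operator $X\to X$ is injective if and only if $X$ is not isomorphic to a Hilbert space. In that case, Theorem 1 and Theorem 2(a) apply with $C=X$.*

**Proof.** If $X$ is not isomorphic to a Hilbert space, it satisfies (H), and Theorem 1 gives injectivity.

Suppose that it is isomorphic to a Hilbert space. Choose a unit vector $e\in X$ whose support contains, up to null sets, that of every element of $X$. To obtain one, take a dense sequence $\{h_i\}$ in the unit ball and normalize $\sum t_ih_i$, with independent $t_i$ uniform on $[0,2^{-i}]$. By Fubini's theorem, almost every choice works.

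Choose $\epsilon'>0$ so that $\{0<|e|<\epsilon'\}$ has measure less than $\epsilon/2$. Then $\int|e|^{p-2}h^2\ge c\|h\|^2$ for all $h\in X$.

Define $Ax=x-\langle x,j(e)\rangle e$, and write $x=te+h$ with $h=Ax$. Since $\langle h,j(e)\rangle=0$,

$$
\langle Ax,j(x)\rangle=\int h\,\big(j(te+h)-j(te)\big)\ge c\int\big(|te|^{p-2}+|h|^{p-2}\big)h^2\ge c\|x\|^{p-2}\|Ax\|^2.
$$

Thus the nonzero linear operator $A$ is inverse-strongly accretive of order $2$, while $Ae=0$. □

## 5. Conclusions

For admissible problems in $L_p[0,1]$, the convergence theorem of Ceng and Yuan can be strengthened to the rate (4) and no further. At $\nu=0$, which includes $L_6$ with $q=2$, the logarithmic order cannot be improved by any deterministic method based on operator evaluations.

The lower bounds are worst-case statements, and the extremal operator depends on $n$. For $\nu>0$, the bound of Theorem 3 is smaller than $n^{-\nu}$. In that range our rate is exact for method (2), but we do not claim that this method is optimal among all methods.
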